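# A Short Proof of Conditional Independence in Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Bayesian Network (TBN) chooses its conditional probability tables (CPTs) after seeing the evidence, so two queries may be answered using different distributions. Shen, Huang, Choi and Darwiche (2019) showed that d-separation nevertheless implies conditional independence. We give a simpler proof of their theorem. We split the relevant nodes into two sides, once, and observe that no node on the side of the query can be the first to change its CPT. The proof uses only the product formula for Bayesian networks, and does not assume that d-separation is sound for them. It covers arbitrary selection rules, non-ancestral evidence and zero parameters. We also make explicit a condition on CPT selection that the original proof uses tacitly, and without which the theorem is false.

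## 1. Introduction

Choi & Darwiche (2018) proposed Testing Bayesian Networks (TBNs) to give Bayesian networks (BNs) the approximation power of neural networks. A testing node examines the posterior on its parents and chooses its CPT accordingly. This mechanism makes marginal queries universal approximators (Choi et al., 2018), and it can compensate for certain modeling errors (Huang & Darwiche, 2021).

It also puts the usual reading of the graph in doubt, since an observation can now act on a query by changing CPTs. The main theorem of Shen et al. (2019, Theorem 2) says that this cannot happen when the observation is d-separated from the query. Their proof, the only one we know of, carries d-separation statements through an induction over growing subgraphs. Three propositions and a corollary transfer these statements to subgraphs, to parents, and to the nodes whose CPTs affect a query. The proof also relies on the soundness of d-separation in BNs and on results about network pruning.

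We use d-separation only once, to split the ancestors of the query and evidence into two sides. The same split then serves every posterior computed during selection, as well as the final query. No d-separation statement has to be transferred, and the induction takes a few lines.

The ingredients are classical. Factoring a distribution over a separated ancestral set is the method of Lauritzen et al. (1990). Our split comes from the pruning test for d-separation (Darwiche, 2009, Chapter 4), which Shen et al. also use inside their Proposition 3. Related disconnection arguments for networks with fixed CPTs appear in (Fritz & Klingler, 2023; Di Guardia et al., 2026). Our contribution is to run the induction on the split itself. We prove the classical ingredients too, so no work is left to citations.

Section 2 defines TBNs, and Section 3 discusses which evidence a testing node may use. Section 4 states the theorem and its two supporting propositions. Section 5 concludes, and Appendix A gives the proofs.

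## 2. Testing Bayesian Networks

Let $G$ be a finite directed acyclic graph (DAG) whose nodes are variables with finitely many states. Bold capitals denote sets of nodes, and bold lowercase letters denote instantiations. We write $\mathbf{U}_V$ for the parents of node $V$, and $\mathbf{e}_{\mathbf{S}}$ for the part of instantiation $\mathbf{e}$ that concerns nodes in $\mathbf{S}$.

A BN over $G$ gives each node $V$ a CPT with entries $\theta_{v|\mathbf{u}}$, and its distribution $P$ is the product of these CPTs. A set $\mathbf{S}$ is *ancestral* if it contains the parents of each of its members. Summing out the nodes outside an ancestral set, children before parents, leaves

$$P(\mathbf{s})=\prod_{V\in\mathbf{S}}\theta_{v|\mathbf{u}},\tag{1}$$

where $v$ and $\mathbf{u}$ are the states that $\mathbf{s}$ assigns to $V$ and $\mathbf{U}_V$. We need no other fact about BNs.

### 2.1. Syntax

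Each node of a TBN over $G$ is *regular* or *testing*. A regular node has a fixed CPT. A testing node $V$ has a *selection rule* $\sigma_V$, which maps distributions on $\mathbf{U}_V$ to CPTs for $V$.

The threshold rule, for example, picks the entries $\theta^+_{v|\mathbf{u}}$ when the probability of $\mathbf{u}$ is at least $T_{V|\mathbf{u}}$, and the entries $\theta^-_{v|\mathbf{u}}$ otherwise. The sigmoid rule interpolates between the two. We allow $\sigma_V$ to be any function.

### 2.2. Semantics

Fix a topological order of $G$. For each testing node, also fix a scope, which determines the evidence that the node sees.

**Definition 1** *A scope for testing node $V$ is an ancestral set $\mathbf{S}_V$ that contains $\mathbf{U}_V$ and consists of nodes preceding $V$.*

**Definition 2** *The BN selected by evidence $\mathbf{e}$, with distribution $P^{\mathbf{e}}$, is built by visiting the nodes in order. A regular node keeps its CPT. A testing node $V$ receives the CPT*

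$$\sigma_V\big(P^{\mathbf{e}}(\mathbf{U}_V\mid\mathbf{e}_{\mathbf{S}_V})\big).\tag{2}$$

This definition is not circular. By (1), the posterior in (2) involves only the CPTs of $\mathbf{S}_V$, and it equals the posterior in the partial BN built before $V$ is visited.

## 3. Generalized CPT Selection

Shen et al. (2019) describe two ways of choosing the evidence for a testing node $V$, and both are given by scopes. The first uses the ancestors of $V$. The second uses all nodes except those at or below a testing node that is not an ancestor of $V$. This larger set is ancestral and contains $\mathbf{U}_V$. Its testing members are ancestors of $V$, so it precedes $V$ in their order, which visits regular nodes first whenever possible.

Their theorem is stated for any method that goes beyond ancestral evidence by projecting the evidence on a "proper subset" of the partial BN. In our terms, this is an ancestral set of nodes preceding $V$. They do not say explicitly that this set contains $\mathbf{U}_V$. Their proof uses this condition when it applies their Corollary 1 to the parents of $V$, and the theorem fails without it.

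Consider the binary chain $Y\to Z\to X$, in which $Z$ d-separates $X$ from $Y$. Let $X$ be the only testing node, with

$$\theta_y=0.5,\quad \theta_{z|y}=0.9,\quad \theta_{z|\bar y}=0.1,\quad T_{X|z}=0.7,\quad \theta^+_{x|z}=0.8,\quad \theta^-_{x|z}=0.2.$$

Suppose $X$ sees only the evidence on the ancestral set $\{Y\}$. Under evidence $z$, it tests $P(z)=0.5$, and the query on $x$ returns $0.2$. Under evidence $zy$, it tests $P(z|y)=0.9$, and the query returns $0.8$.

Definition 1 is therefore their hypothesis with this tacit condition written out. It says that a testing node may use more than the ancestral evidence, but not less.

## 4. Conditional Independence

A TBN answers a query using the BN selected by the evidence:

$$Q(\mathbf{x}\,\|\,\mathbf{e})=P^{\mathbf{e}}(\mathbf{x}\mid\mathbf{e}).$$

As usual, equalities are asserted whenever both sides are defined, that is, whenever the events conditioned on, including those in (2), have positive probability. Parameters may be zero. From now on, $\mathbf{X}$, $\mathbf{Y}$ and $\mathbf{Z}$ are disjoint sets of nodes.

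**Definition 3** (Shen et al., 2019) *In a TBN, $\mathbf{X}$ is independent of $\mathbf{Y}$ given $\mathbf{Z}$ when all instantiations satisfy $Q(\mathbf{x}\,\|\,\mathbf{z})=Q(\mathbf{x}\,\|\,\mathbf{zy})$.*

We use the standard notion of d-separation (Pearl, 1988). A *path* repeats no node and may traverse edges in either direction. An inner node of a path is a *collider* if both of its edges on the path point into it. A path is *blocked* by $\mathbf{Z}$ if some inner non-collider is in $\mathbf{Z}$, or if some collider is outside $\mathbf{Z}$ and has no descendant in $\mathbf{Z}$. We write $dsep_G(\mathbf{X},\mathbf{Z},\mathbf{Y})$ when every path between $\mathbf{X}$ and $\mathbf{Y}$ is blocked by $\mathbf{Z}$.

### 4.1. d-separation in BNs

All that we retain from d-separation is the following object.

**Definition 4** *A split for $(\mathbf{X},\mathbf{Z},\mathbf{Y})$ is a partition of an ancestral set containing $\mathbf{Z}$ into two sides, $\mathbf{L}\supseteq\mathbf{X}$ and $\mathbf{R}\supseteq\mathbf{Y}$, such that every edge between the sides starts at a node of $\mathbf{Z}$.*

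Thus a node of $\mathbf{L}$ has its parents in $\mathbf{L}\cup\mathbf{Z}$, and a node of $\mathbf{R}$ has its parents in $\mathbf{R}\cup\mathbf{Z}$. The first proposition is one direction of the pruning test.

**Proposition 1** *If $dsep_G(\mathbf{X},\mathbf{Z},\mathbf{Y})$, then $(\mathbf{X},\mathbf{Z},\mathbf{Y})$ has a split.*

The second proposition compares two BNs. Within any ancestral set, neither the CPTs of $\mathbf{R}$ nor the evidence on $\mathbf{Y}$ can affect a posterior on $\mathbf{L}\cup\mathbf{Z}$. See (Shachter, 1998) for a general treatment of the CPTs and observations that a BN query requires.

**Proposition 2** *Let $(\mathbf{L},\mathbf{R})$ be a split for $(\mathbf{X},\mathbf{Z},\mathbf{Y})$, and let $\mathbf{S}$ be an ancestral set. Suppose two BNs over $G$, with distributions $P$ and $P'$, have the same CPTs on $\mathbf{S}\cap\mathbf{L}$. Then, for every $\mathbf{W}\subseteq\mathbf{S}\cap(\mathbf{L}\cup\mathbf{Z})$,*

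$$P(\mathbf{W}\mid\mathbf{z}_{\mathbf{S}})=P'(\mathbf{W}\mid\mathbf{z}_{\mathbf{S}}\,\mathbf{y}_{\mathbf{S}}).$$

### 4.2. d-separation in TBNs

Applying Proposition 2 to scopes shows that the CPTs of $\mathbf{L}$ do not react to $\mathbf{y}$. Applying it to the whole graph then shows that the query does not react either. This gives Theorems 2 and 1 of Shen et al. (2019) together.

**Theorem 1** *Consider a TBN over $G$, with any selection rules and scopes. If $dsep_G(\mathbf{X},\mathbf{Z},\mathbf{Y})$, then $\mathbf{X}$ is independent of $\mathbf{Y}$ given $\mathbf{Z}$. Moreover, every node of $\mathbf{X}$ receives the same CPT under $\mathbf{z}$ as under $\mathbf{zy}$.*

For an example, take the chain $Y\to Z_1\to V\to X$ with an additional edge $V\to Z_2$, and let $\mathbf{Z}=\{Z_1,Z_2\}$. A split is $\mathbf{L}=\{V,X,Z_2\}$ and $\mathbf{R}=\{Y,Z_1\}$. Observing $Y$ may change the CPT of $Z_1$, but that CPT cancels from the query. The CPT of $Z_2$ can matter to the query, but it lies in $\mathbf{L}$ and cannot change.

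The proof gives slightly more than is stated. It uses $\mathbf{y}$ only to pick out terms in a sum over states of $\mathbf{R}\setminus\mathbf{Z}$, and any nonnegative weighting of those terms works equally well. The theorem therefore also holds when the evidence on $\mathbf{Y}$ is soft, or when testing nodes ignore part of it. In particular, it holds for the unrestricted proper subsets of Section 3 whenever each one contains those ancestors of its testing node that lie in $\mathbf{Z}$. To see this, add the remaining ancestors to form a scope and ignore the evidence on them.

## 5. Conclusion

The soundness of d-separation in TBNs follows from the factorization that explains it in BNs. A d-separation yields a split, and posteriors on the query side are determined by $\mathbf{z}$ and the CPTs of that side. Testing nodes on that side consult only such posteriors. Evidence on $\mathbf{Y}$ therefore reaches neither their CPTs nor the query.

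## A. Proofs

**Proposition 1** Restrict $G$ to the nodes of $\mathbf{X}\cup\mathbf{Y}\cup\mathbf{Z}$ and their ancestors, and delete the edges that start in $\mathbf{Z}$. Call the result $H$. Let $\mathbf{L}$ be the union of the connected components of $H$ that meet $\mathbf{X}$, and let $\mathbf{R}$ be the other nodes of $H$. Every edge of $G$ between $\mathbf{L}$ and $\mathbf{R}$ was deleted, so it starts in $\mathbf{Z}$. It remains to show that $H$ has no path between $\mathbf{X}$ and $\mathbf{Y}$.

Suppose it has one, and choose such a path $\pi$ with the fewest colliders. Each inner non-collider of $\pi$ has an outgoing edge in $H$, so it is not in $\mathbf{Z}$. Since $\pi$ is blocked in $G$, some collider $C$ is neither in $\mathbf{Z}$ nor an ancestor of $\mathbf{Z}$. As $C$ belongs to $H$, there is a directed path $\delta$ in $G$, possibly of length zero, from $C$ to $\mathbf{X}\cup\mathbf{Y}$. This path avoids $\mathbf{Z}$, so it lies in $H$. By symmetry, assume it ends in $\mathbf{X}$.

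Walk backward along $\delta$ from its end until first meeting the part of $\pi$ that runs from $C$ to $\mathbf{Y}$, and then follow that part to $\mathbf{Y}$. This is a path in $H$ between $\mathbf{X}$ and $\mathbf{Y}$. It has no collider up to and including the meeting point, and its later colliders are colliders of $\pi$ other than $C$. This contradicts the choice of $\pi$. □

**Proposition 2** Intersecting $\mathbf{S}$ with $\mathbf{L}\cup\mathbf{R}$ keeps it ancestral and removes no node of $\mathbf{L}$, $\mathbf{Y}$ or $\mathbf{Z}$. We may therefore assume $\mathbf{S}\subseteq\mathbf{L}\cup\mathbf{R}$.

Let $\mathbf{a}$ and $\mathbf{b}$ range over the instantiations of $(\mathbf{S}\cap\mathbf{L})\setminus\mathbf{Z}$ and $(\mathbf{S}\cap\mathbf{R})\setminus\mathbf{Z}$, respectively. With $\mathbf{z}$ fixed, the CPTs of $\mathbf{S}\cap\mathbf{L}$ involve only $\mathbf{a}$, and those of $\mathbf{S}\cap\mathbf{R}$ involve only $\mathbf{b}$. Grouping the factors of (1) by side gives

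$$P(\mathbf{a},\mathbf{b},\mathbf{z}_{\mathbf{S}})=f(\mathbf{a})\,g(\mathbf{b}),\qquad P'(\mathbf{a},\mathbf{b},\mathbf{z}_{\mathbf{S}})=f(\mathbf{a})\,g'(\mathbf{b}),$$

with the same $f$ by hypothesis. Sum the first equation over all $\mathbf{b}$, and the second over those $\mathbf{b}$ that agree with $\mathbf{y}_{\mathbf{S}}$. Both sums are constant multiples of $f(\mathbf{a})$, so normalizing gives $P(\mathbf{a}\mid\mathbf{z}_{\mathbf{S}})=P'(\mathbf{a}\mid\mathbf{z}_{\mathbf{S}}\,\mathbf{y}_{\mathbf{S}})$. The claim follows, since $\mathbf{a}$ and $\mathbf{z}_{\mathbf{S}}$ determine the state of $\mathbf{W}$. □

**Theorem 1** Take a split $(\mathbf{L},\mathbf{R})$ from Proposition 1, and let $P=P^{\mathbf{z}}$ and $P'=P^{\mathbf{zy}}$. Suppose some node of $\mathbf{L}$ has different CPTs in the two selected BNs, and let $V$ be the first such node in the order. Then $V$ is testing, the CPTs agree on $\mathbf{S}_V\cap\mathbf{L}$, and $\mathbf{U}_V\subseteq\mathbf{S}_V\cap(\mathbf{L}\cup\mathbf{Z})$. By Proposition 2 with $\mathbf{S}=\mathbf{S}_V$ and $\mathbf{W}=\mathbf{U}_V$, the rule $\sigma_V$ receives the same posterior in both selections. It therefore returns the same CPT, a contradiction.

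The CPTs thus agree on all of $\mathbf{L}$, which contains $\mathbf{X}$. Proposition 2, with $\mathbf{S}$ the set of all nodes and $\mathbf{W}=\mathbf{X}$, now gives $P^{\mathbf{z}}(\mathbf{x}\mid\mathbf{z})=P^{\mathbf{zy}}(\mathbf{x}\mid\mathbf{zy})$. □
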